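\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\fro}{_{\mathrm F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\setR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSig}{\boldsymbol{\Sigma}}
\newcommand{\vb}{\boldsymbol{b}}
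\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Optimal Decoding of Independent, Asymptotically Orthogonal Random Codes in Massive Gaussian Multiple-Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2020, M\"uller \cite{mueller} expressed the block error probability of white Gaussian random codes in massive multiple-access through one number, the multiuser efficiency. His theorem treats the residual interference as white Gaussian noise of a given power.

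This work proves that, under optimal decoding, interference does act as Gaussian noise, and it finds the covariance of that noise. The codebooks are drawn independently, but each user may have its own distribution, which need not be Gaussian or white. We assume a fixed message length, a blocklength at most linear in the number of users, a bounded total covariance, and codebooks that are asymptotically orthogonal to those of an independent redraw of the code.

Under these assumptions, the mutual information per user is asymptotically given by the minimum of an explicit potential over positive definite matrices, at every noise level. Away from phase transitions, the minimizer determines the limiting block error probability of all but a vanishing fraction of the users. It is a matrix-valued multiuser efficiency. For white codes, the formula of \cite{mueller} results, with the residual interference now determined. No efficient decoder is claimed.
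\end{abstract}

\section{Introduction}

In massive multiple-access, the number of users grows in proportion to the blocklength, each message has a fixed number of bits, and errors are counted per user \cite{polyanskiy,zadik}. For independent identically distributed (iid) Gaussian codebooks, Theorem~1 of \cite{mueller} states that a user has the error probability of orthogonal signaling at an energy reduced by the multiuser efficiency. This statement has three restrictions. The residual interference is treated as Gaussian noise, its power is an input to the theorem, and all codewords are white and Gaussian. The last restriction excludes users with individual delays, multipath channels, antenna signatures, or transmission windows.

Hsieh et al.\ \cite{hsieh} and Kowshik \cite{kowshik} gave rigorous error probabilities for approximate message passing with iid and spatially coupled Gaussian codebooks. These results concern particular decoders and variance profiles with finitely many blocks.

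For optimal detection, Tanaka \cite{tanaka} and Guo and Verd\'u \cite{guoverdu} predicted by the replica method that each user sees a single-user Gaussian channel. Rigorous results came first for sparse random spreading \cite{montanaritse,guowang} and as a bound \cite{korada}. The predicted mutual information was then proved for iid Gaussian matrices \cite{reevespfister,bmdk}, where \cite{bmdk} admits block inputs, for matrices with iid entries \cite{glm}, for certain products with a Gaussian factor \cite{bmmk}, and for rotationally invariant matrices of small eigenvalue spread \cite{li}. In all of these formulas, finitely many scalars describe the interference. For Gaussian \emph{inputs}, random matrix theory can handle one covariance matrix per user \cite{wagner}. For discrete inputs, related correlated models have been studied by the replica method \cite{girnyk,wu}. We know of no rigorous result for discrete inputs in which every user has its own arbitrary covariance, let alone its own codebook distribution.

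The present work has three aims:
\begin{enumerate}
\item Derive the Gaussian behavior of the interference, and its covariance, for the optimal decoder.
\item Do so for independent codebooks with arbitrary user-dependent distributions, subject to the power and orthogonality conditions of Section~\ref{model}.
\item Compare colored codewords with white codewords under power control.
\end{enumerate}
The proof combines the following methods:
\begin{enumerate}[A)]
\item An interpolation that trades users for colored Gaussian noise. Choosing the path adaptively, and averaging over a small perturbation of it, are ideas of Barbier and Macris \cite{adaptive}. Here the path is matrix-valued and is controlled by monotonicity.
\item Local asymptotic normality in the sense of Le Cam \cite{lecam}. It reduces Gaussianity to the concentration of the observed Fisher information along the codewords of a user.
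\item The couplings of Marton \cite{marton} and Talagrand \cite{talagrand}, together with the relation between mutual information and minimum mean-square error (MMSE) \cite{gsv}.
\end{enumerate}
The main difficulty is that the number of quantities that have to concentrate grows with the system. We show that asymptotic orthogonality lets a subexponential family of test matrices represent all of them. Method~C then gives concentration uniformly over any such family.

Section~\ref{model} gives the model and Section~\ref{main} the main theorem. Section~\ref{evolution} derives the mutual information by Method~A. Section~\ref{colored} specializes the theorem to colored and white codewords, and Section~\ref{power} compares the two. Section~\ref{conc} concludes. The appendices complete the proof by Methods~B and~C.

\section{System Model}
\label{model}

Each of $M$ users sends $K$ bits, where $K$ is fixed. Put $B=2^K$. The codebook of user $m$ is a random matrix $\mC_m\in\setR^{n\times B}$ whose columns are the codewords as they arrive at the receiver. Any linear channel known to the receiver is thus part of $\mC_m$. The message $\vx_m$ is uniform on the unit vectors $\ve_1,\dots,\ve_B$ of $\setR^B$. The receiver knows $\cC=(\mC_1,\dots,\mC_M)$ and observes
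\begin{equation}
\vr=\sum_{m=1}^M\mC_m\vx_m+\sigma\vz,\qquad \vz\sim\mathcal N(\mathbf 0,\mI),
\label{channel}
\end{equation}
with fixed $\sigma^2>0$. The $M$ codebooks, the $M$ messages, and the noise are mutually independent. The codewords within one codebook may be dependent. The blocklength $n$ and the distributions of the codebooks may change with $M$.

Let $\mC_1',\dots,\mC_M'$ be an independent copy of $\cC$. Two assumptions are made throughout.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Bounded blocklength and power.} For some constant $\Gamma$,
\begin{equation}
n\le\Gamma M,\qquad \sum_{m=1}^M\E\,\mC_m\mC_m\T\preceq\Gamma\mI .
\end{equation}
\item \emph{Asymptotic orthogonality.} For every $\epsilon>0$,
\begin{equation}
\lim_{M\to\infty}\frac1M\sum_{m=1}^M\sum_{k=1}^M\Pr\big(\|\mC_m\T\mC_k'\|\fro>\epsilon\big)=0 .
\end{equation}
\end{enumerate}
The sum in (A2) includes the terms $k=m$. So a typical codebook must also be nearly orthogonal to its own redraw.

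The symbol $\preceq$ denotes the semidefinite order, and monotonicity of matrix functions refers to it. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|\fro$, and $\|\cdot\|_1$. Information is measured in nats, and $o(\cdot)$ refers to $M\to\infty$.

\section{Asymptotic Block Error Probability}
\label{main}

We first describe the single-user channel to which \eqref{channel} will be reduced. For a $B\times B$ matrix $\mS\succeq0$, let a uniform message $\vx$ be observed as $\mS^{1/2}\vx$ plus standard Gaussian noise. Denote the mutual information by $\mathsf I(\mS)$, the vector of posterior probabilities by $\vpi$, and the expected posterior covariance of $\vx$ by $\mE(\mS)$. It is known \cite{payaro,rpd} that $\mathsf I$ is concave with gradient $\mE/2$, and that $\mE$ is continuous and nonincreasing. Clearly $0\preceq\mE\preceq\mI$. For a continuous function $g$ on the probability simplex, put
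\begin{equation}
\bar g(\mS)=\E\,g(\vpi).
\end{equation}
This is continuous in $\mS$. The choice $g(\vpi)=1-\max_k\pi_k$ gives the minimum block error probability, denoted by $P_{\rm e}(\mS)$.

A lone user with codebook $\mC$ in Gaussian noise of covariance $\mH^{-1}$ sees this channel with $\mS=\mC\T\mH\mC$. For $n\times n$ matrices $\mH\succeq0$, define
\begin{equation}
\Psi(\mH)=\sum_{m=1}^M\E\,\mathsf I(\mC_m\T\mH\mC_m),\qquad
\mR(\mH)=\sum_{m=1}^M\E\,\mC_m\mE(\mC_m\T\mH\mC_m)\mC_m\T .
\end{equation}
The matrix $\mR(\mH)$ is the total covariance left when each codeword is cancelled by its posterior mean in such a channel. It is continuous and nonincreasing in $\mH$, and $0\preceq\mR\preceq\Gamma\mI$. Since $\Psi$ is concave with gradient $\mR/2$,
\begin{equation}
\Psi(\mH')-\tfrac12\tr\mR(\mH)\mH'\le\Psi(\mH)-\tfrac12\tr\mR(\mH)\mH\qquad\text{for all }\mH,\mH'\succeq0 .
\label{tangent}
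\end{equation}

For a noise covariance $\mN\succ0$, define the potential and its normalized minimum by
\begin{equation}
F(\mH;\mN)=\Psi(\mH)+\tfrac12\big(\tr\mN\mH-n-\ln\det\mH\big),\qquad
f_M(\sigma^2)=\frac1M\min_{\mH\succ0}F(\mH;\sigma^2\mI).
\label{potential}
\end{equation}
The minimum is attained because $0\le\Psi\le M\ln B$. Every minimizer of $F(\cdot\,;\mN)$ satisfies
\begin{equation}
\mH=\big(\mN+\mR(\mH)\big)^{-1}.
\label{fixedpoint}
\end{equation}

The function $f_M$ is a minimum of affine functions, hence concave. A phase transition is a kink of it. We call the noise level $\sigma^2$ \emph{regular} if
\begin{equation}
\lim_{\delta\downarrow0}\limsup_{M\to\infty}\frac{2f_M(\sigma^2)-f_M(\sigma^2-\delta)-f_M(\sigma^2+\delta)}{\delta}=0 .
\label{regular}
\end{equation}
If $f_M$ converges on $(0,\infty)$, then \eqref{regular} says that the limit is differentiable at $\sigma^2$, and all but countably many noise levels are regular. Such convergence always holds along a subsequence, since the $f_M$ are concave and locally bounded uniformly in $M$.

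Let $\vpi_m$ be the posterior of $\vx_m$ given $(\vr,\cC)$. For the codebooks actually drawn, the smallest block error probability that any decoder can give to user $m$ is $p_m(\cC)=1-\E[\max_k\pi_{m,k}\,|\,\cC]$.

\begin{theorem}
\label{thm}
Consider the channel \eqref{channel} with independent codebooks that satisfy (A1) and (A2).
\begin{enumerate}[(a)]
\item At every noise level,
\begin{equation}
I(\vx_1,\dots,\vx_M;\vr\,|\,\cC)=Mf_M(\sigma^2)-\frac n2\ln\sigma^2+o(M).
\end{equation}
\item Let $\sigma^2$ be regular. Let $\mH_M$ be any minimizer of $F(\cdot\,;\sigma^2\mI)$ or, more generally, any deterministic matrix with $0\prec\mH_M\preceq\sigma^{-2}\mI$ that attains the minimum up to $o(M)$. Then
\begin{equation}
\lim_{M\to\infty}\frac1M\sum_{m=1}^M\E\,\big|p_m(\cC)-P_{\rm e}(\mC_m\T\mH_M\mC_m)\big|=0 .
\label{pe}
\end{equation}
Moreover, for every continuous $g$,
\begin{equation}
\lim_{M\to\infty}\frac1M\sum_{m=1}^M\E\,\Big|\E[g(\vpi_m)\,|\,\cC]-\bar g(\mC_m\T\mH_M\mC_m)\Big|=0 .
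\label{law}
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{evolution} and part (b) in Appendix~\ref{apperror}.

Thus almost every user experiences noise and interference together as Gaussian noise of one common covariance $\mH_M^{-1}$. The matrix $\mH_M$ takes the place of the multiuser efficiency. By \eqref{law}, it also determines the distribution of the posterior block error probability given the whole received word, which \cite{mueller} leaves uncomputed. The theorem does not require \eqref{fixedpoint} to have a unique solution.

Assumption (A2) cannot be omitted. Take $K=1$, $n=M$, and $\sigma^2=1$, and let user $m$ send plus or minus the $m$th unit vector. The mutual information then equals $F(\mI;\mI)$. The function $\eta\mapsto F(\eta\mI;\mI)/M$ does not depend on $M$ and has positive derivative at $\eta=1$. So part (a) fails.

\section{Evolution of Residual Interference}
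\label{evolution}

We connect \eqref{channel} to a channel without users by removing users at random and adding Gaussian noise in their place.

\subsection{Thinned Channel}

Fix $a>0$ such that $a\le\sigma^2/2$ and $1/a\ge2\sigma^2+1+\Gamma$. Call $\mN$ \emph{admissible} if $a\mI\preceq\mN\preceq\mI/a$. For $t\in[0,1]$, let $b_1,\dots,b_M$ be independent Bernoulli$(t)$ variables. The thinned channel is
\begin{equation}
\vy=\sum_{m=1}^Mb_m\mC_m\vx_m+\vzeta,\qquad\vzeta=\mN^{1/2}\vz,
\label{thinned}
\end{equation}
and its receiver knows $\cA=(b_m,\mC_m)_{m\le M}$. Given $\cA$, the density $p$ of $\vy$ is a finite Gaussian mixture. Put $\vu=\mN^{-1}\vzeta$ and $\cO=(\cA,\vy)$. Differentiation gives
\begin{equation}
\vrho:=-\nabla\ln p(\vy)=\E[\vu|\cO],\qquad
\hat\mJ(\vy):=-\nabla^2\ln p(\vy)=\mN^{-1}-\mV,\qquad \mV:=\Cov(\vu|\cO).
\label{score}
\end{equation}
The Fisher information matrix
\begin{equation}
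\mJ(t,\mN)=\E\,\hat\mJ=\E\,\vrho\vrho\T
\end{equation}
is averaged over $\cA$ as well. It is continuous and satisfies $0\preceq\mJ\preceq\mN^{-1}$. If independent noise is added to $\vy$, the new score is the conditional expectation of $\vrho$, and hence of $\vu$, given the new observation. Therefore $\mJ$ is nonincreasing in $\mN$.

Let $h(t,\mN)$ be the differential entropy of $\vy$ given $\cA$, minus $\frac n2\ln(2\pi e)$. It is a polynomial in $t$. We have
\begin{equation}
h(0,\mN)=\tfrac12\ln\det\mN,\qquad\nabla_{\mN}h=\tfrac12\mJ,
\label{debruijn}
\end{equation}
where the second equation is de Bruijn's identity in matrix form \cite{palomar}.

\subsection{A Probe User}

Add to \eqref{thinned} one more user, with codebook $\mC$ and an independent uniform message $\vx$. Let $\vpi$ be the posterior of $\vx$ given $\cA$, $\mC$, and $\vy+\mC\vx$, and put $G(\cA,\mC)=\E[g(\vpi)|\cA,\mC]$. The quantity
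\begin{equation}
D_g(t,\mN)=\frac1M\sum_{m=1}^M\E\,\Big|G(\cA,\mC_m')-\bar g\big(\mC_m'^{\mathsf T}\mJ(t,\mN)\mC_m'\big)\Big|
\end{equation}
measures how far the channel of a typical probe is from a Gaussian one. Call admissible matrices $(\mN_\tau)_{0\le\tau\le\tau_0}$ an \emph{expanding family} if
\begin{equation}
\mN_{\tau'}\succeq\mN_\tau+(\tau'-\tau)\mI\qquad\text{for }\tau'\ge\tau .
\label{expanding}
\end{equation}
The following is proved in Appendix~\ref{appprobe}.

\begin{proposition}
\label{prop}
Fix a continuous $g$ and $\tau_0>0$. Under (A1) and (A2),
\begin{equation}
\int_0^{\tau_0}D_g(t,\mN_\tau)\dd\tau\to0,
\end{equation}
uniformly over $t\in[0,1]$ and over all expanding families.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm}(a)}

We show that
\begin{equation}
h(1,\mN_*)=\min_{\mH\succ0}F(\mH;\mN_*)+o(M)\quad\text{uniformly for}\quad\tfrac12\sigma^2\mI\preceq\mN_*\preceq2\sigma^2\mI .
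\label{general}
\end{equation}
Part (a) is the case $\mN_*=\sigma^2\mI$.

\subsubsection{Sum Rule}
Take $g(\vpi)=\ln B+\sum_k\pi_k\ln\pi_k$, so that $\bar g=\mathsf I$. Switching on user $m$ raises the entropy of $\vy$ by the mutual information between $\vx_m$ and the resulting output. Hence
\begin{equation}
\partial_th=\sum_{m=1}^M\E\big[G(\cA,\mC_m')\,\big|\,b_m=0\big]\in[0,M\ln B].
\label{dt}
\end{equation}
The event $b_m=0$ has probability $1-t$ and is independent of $\mC_m'$. For $t<1$, this gives
\begin{equation}
\big|\partial_th-\Psi(\mJ)\big|\le M\min\Big\{\ln B,\frac{D_g(t,\mN)}{1-t}\Big\}.
\label{dterror}
\end{equation}

Fix $\tau_0\in(0,1]$. Consider paths
\begin{equation}
\mN_\tau(t)=\mN_*+\tau\mI+\int_t^1\mR_\tau(s)\dd s,\qquad 0\le\tau\le\tau_0,
\label{path}
\end{equation}
where $0\preceq\mR_\tau(s)\preceq\Gamma\mI$ is jointly measurable and continuous in $s$. Suppose that they form an expanding family for each $t$. By Proposition~\ref{prop}, the integral of \eqref{dterror} along these paths over $t$ and $\tau$ is $o(M)$. So there is a $\tau\in[0,\tau_0]$, depending on $M$, for which the integral over $t$ is $o(M)$. Write $\mJ_t=\mJ(t,\mN_\tau(t))$ for this $\tau$. Integrating the derivative of $h(t,\mN_\tau(t))$ and using \eqref{debruijn}, we obtain
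\begin{equation}
h(1,\mN_*+\tau\mI)=\tfrac12\ln\det\mN_\tau(0)+\int_0^1\Big[\Psi(\mJ_t)-\tfrac12\tr\mR_\tau(t)\mJ_t\Big]\dd t+o(M).
\label{sumrule}
\end{equation}
Also by \eqref{debruijn}, the left-hand side exceeds $h(1,\mN_*)$ by an amount between $0$ and $\tau_0n/(2a)$.

\subsubsection{Upper Bound}
Let $\mH$ minimize $F(\cdot\,;\mN_*)$ and choose $\mR_\tau(t)=\mR(\mH)$. The family is expanding, and $\mN_\tau(0)=\mH^{-1}+\tau\mI$ by \eqref{fixedpoint}. By \eqref{tangent} and \eqref{fixedpoint}, the integrand in \eqref{sumrule} is at most
\[
\Psi(\mH)-\tfrac12\tr\mR(\mH)\mH=\Psi(\mH)+\tfrac12(\tr\mN_*\mH-n).
\]
Since $\mH\preceq\mI/a$, it follows that $h(1,\mN_*)\le F(\mH;\mN_*)+\tau_0n/(2a)+o(M)$.

\subsubsection{Lower Bound}
Now we want the added noise to equal the residual interference at the current point of the path:
\begin{equation}
\mR_\tau(t)=\mR\big(\mJ(t,\mN_\tau(t))\big).
\label{adaptivepath}
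\end{equation}
To construct such a path, start from the constant path $\mN_*+\tau\mI$ and apply \eqref{adaptivepath} and \eqref{path} alternately. The map $\mN\mapsto\mR(\mJ(t,\mN))$ is nondecreasing, since it is composed of two nonincreasing maps, and its values lie between $0$ and $\Gamma\mI$. By induction, the iterates are nondecreasing, admissible, continuous in $(t,\tau)$, and satisfy \eqref{expanding}. They therefore converge pointwise to a jointly measurable expanding family. By dominated convergence, the limit solves \eqref{path} and \eqref{adaptivepath}. In particular, it is continuous in $t$, and so is $\mR_\tau(t)$.

Apply \eqref{sumrule} and put $\mH=\mN_\tau(0)^{-1}$. Since $\mR_\tau(t)=\mR(\mJ_t)$, inequality \eqref{tangent} bounds the integrand from below by $\Psi(\mH)-\frac12\tr\mR_\tau(t)\mH$. Furthermore, $\int_0^1\mR_\tau(t)\dd t=\mH^{-1}-\mN_*-\tau\mI$. Thus
\[
h(1,\mN_*+\tau\mI)\ge F(\mH;\mN_*)+\tfrac\tau2\tr\mH-o(M),
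\]
and $h(1,\mN_*)\ge\min F(\cdot\,;\mN_*)-\tau_0n/(2a)-o(M)$. Since $\tau_0$ is arbitrary and $n\le\Gamma M$, the two bounds prove \eqref{general}. \hfill$\square$

\section{Colored and White Codewords}
\label{colored}

In this section and the next, $\sigma^2=1$. For orthogonal signaling with energy $s$, put
\begin{equation}
\iota(s)=\mathsf I(s\mI),\qquad v(s)=2\iota'(s)=1-\E\|\vpi\|^2 .
\end{equation}
With the Gaussian tail function $\mathrm Q$ and the standard Gaussian measure $\mathrm Dx$, its error probability is
\begin{equation}
P_{\rm e}(s\mI)=1-\int_\setR\mathrm Q\big(x-\sqrt s\big)^{2^K-1}\mathrm Dx .
\label{orth}
\end{equation}

\begin{corollary}
\label{corcolor}
Let the codewords of user $m$ be independent copies of $\mT_m\vg$, where $\mT_m$ is deterministic and $\vg$ has independent entries of zero mean, unit variance, and uniformly bounded fourth moments. Put $\mSig_m=\mT_m\mT_m\T$. Suppose that $n/M$ and $\|\sum_m\mSig_m\|$ are bounded, that $\max_m\tr\mSig_m^2\to0$, and that the noise level is regular. Let $\mH$ minimize
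\begin{equation}
F_0(\mH)=\sum_{m=1}^M\iota(\tr\mSig_m\mH)+\tfrac12\big(\tr\mH-n-\ln\det\mH\big),
\label{F0}
\end{equation}
and put $s_m=\tr\mSig_m\mH$. Then
\begin{equation}
\mH=\Big(\mI+\sum_{m=1}^Mv(s_m)\mSig_m\Big)^{-1}
\qquad\text{and}\qquad
\frac1M\sum_{m=1}^M\E\,\big|p_m(\cC)-P_{\rm e}(s_m\mI)\big|\to0 .
\label{colorresult}
\end{equation}
\end{corollary}

\begin{proof}
Assumption (A1) is immediate. Put $\kappa=\max_m\tr\mSig_m^2$. For independent vectors $\vg,\vg'$ as above and a deterministic matrix $\mA$, expansion of the moments gives
\[
\E(\vg\T\mA\vg')^4=O(\|\mA\|\fro^4),\qquad \operatorname{Var}(\vg\T\mA\vg)=O(\|\mA\|\fro^2).
\]
Hence $\sum_{m,k}\E\|\mC_m\T\mC_k'\|\fro^4$ is at most a constant times
\[
\sum_{m,k}(\tr\mSig_m\mSig_k)^2\le\kappa\tr\Big(\sum_m\mSig_m\Big)^2=o(M),
\]
and Markov's inequality gives (A2). The same estimates show that
\begin{equation}
\E\big\|\mC_m\T\mH\mC_m-(\tr\mSig_m\mH)\mI\big\|\fro^2=O(\kappa\|\mH\|^2).
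\label{gram}
\end{equation}
As $\mathsf I$ is Lipschitz, $F(\mH;\mI)=F_0(\mH)+o(M)$ uniformly on $0\prec\mH\preceq\mI$. Stationarity of $F_0$ gives the first equation in \eqref{colorresult}. So the minimizers of both potentials lie in this set, and Theorem~\ref{thm}(b) applies to a minimizer of $F_0$. The mean of the $s_m$ is bounded, and $P_{\rm e}$ is bounded and uniformly continuous on bounded sets. The claim now follows from \eqref{pe} and \eqref{gram}.
\end{proof}

The matrices $\mSig_m$ may all differ and need not commute. Their ranks may grow arbitrarily slowly. For example, user $m$ may send independent signs of amplitude $\sqrt{E/d}$ on a prescribed set of $d$ channel uses, with $E$ fixed. The conditions on the $\mSig_m$ hold if $d\to\infty$ and each channel use serves $O(d)$ users. The graph between users and channel uses need not be locally tree-like, as it is in \cite{montanaritse,guowang}.

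The ensemble of \cite{mueller} has $n=MN$ and finitely many groups of users. Group $j$ contains a fixed fraction $\alpha_j>0$ of the users and has $\mSig_m=P_j\mI/M$.

\begin{corollary}
\label{corwhite}
For this ensemble, suppose that
\begin{equation}
\eta\mapsto\sum_j\alpha_j\,\iota(\eta NP_j)+\frac N2(\eta-1-\ln\eta)
\label{scalar}
\end{equation}
has a unique global minimizer $\eta$. Then the minimum block error probability of each user in group $j$ converges in mean to
\begin{equation}
p_j=1-\int_\setR\mathrm Q\Big(x-\sqrt{\eta NP_j}\Big)^{2^K-1}\mathrm Dx,
\qquad\text{where}\qquad
\eta=\frac1{1+\sum_j\alpha_jv_jP_j},\quad v_j=v(\eta NP_j).
\end{equation}
\end{corollary}

\begin{proof}
Among matrices of given trace, only the multiple of $\mI$ maximizes the determinant. So the minimizer of $F_0$ is $\eta\mI$. By \eqref{gram}, $f_M(\sigma^2)$ converges to the minimum over $\eta$ of \eqref{scalar} plus $N(\sigma^2-1)\eta/2$. This minimum is differentiable at $\sigma^2=1$ because the minimizer is unique there. Corollary~\ref{corcolor} therefore applies, and the users within a group are exchangeable.
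\end{proof}

These are the expressions of \cite[Theorem~1]{mueller}. They now describe the optimal decoder, no hypothesis on the residual interference is made, and the fractions $v_j$ are determined. The scalar potential \eqref{scalar} itself is familiar from \cite{guoverdu,bmdk,hsieh}.

\section{Coloring Versus Power Control}
\label{power}

The design in \cite{mueller} varies only the powers of the users. Corollary~\ref{corcolor} allows their whole covariances to vary, which includes time sharing and spatial coupling. This freedom produces no new vectors $(s_1,\dots,s_M)$.

\begin{proposition}
\label{propwhite}
Let $\mH$ minimize \eqref{F0} for arbitrary covariances $\mSig_m$, and put $s_m=\tr\mSig_m\mH$ and $\eta=\tr\mH/n$. For the white covariances $\mSig_m^\circ=s_m\mI/(\eta n)$, the matrix $\eta\mI$ minimizes \eqref{F0} and yields the same values $s_m$. If all $s_m$ are equal, then $\sum_m\tr\mSig_m^\circ\le\sum_m\tr\mSig_m$.
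\end{proposition}

\begin{proof}
The potential of the white ensemble is minimized by a matrix $c\eta\mI$ with $c>0$. Its value there differs from $F_0(c\mH)$ by a term that does not depend on $c$. So $c=1$ is optimal.

If $s_m=s$ for all $m$, then $\mH^{-1}=\mI+v(s)\sum_m\mSig_m$ with $v(s)>0$. Multiplying by $\mH$ and taking the trace gives $n(1-\eta)=Msv(s)$. Since $\tr\mH^{-1}\ge n/\eta$,
\[
\sum_m\tr\mSig_m=\frac{\tr\mH^{-1}-n}{v(s)}\ge\frac{n(1-\eta)}{\eta v(s)}=\frac{Ms}\eta=\sum_m\tr\mSig_m^\circ. \qedhere
\]
\end{proof}

Whenever Corollary~\ref{corcolor} applies to both ensembles, they have the same asymptotic error probabilities. In that case, if all users are to have the same $s_m$, coloring saves no energy under optimal decoding.

\section{Conclusions}
\label{conc}

For independent random codebooks that satisfy (A1) and (A2), the mutual information of massive Gaussian multiple-access is given by the potential \eqref{potential}. At regular noise levels, almost every user sees a Gaussian channel whose inverse noise covariance minimizes this potential. Neither Gaussian codewords nor any symmetry among users or channel uses is required.

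The proof gives no rate of convergence and no efficient decoder. It also uses independence across users in an essential way. It therefore does not address fixed structured matrices, for which the corresponding question is raised in \cite{li,maleki}.

\appendices

\section{Block Error Probability}
\label{apperror}

We prove \eqref{law}, of which \eqref{pe} is a special case. Polynomials are uniformly dense in the continuous functions on the simplex, and each is a difference of two concave functions there. So we may assume that $g$ is concave.

\subsection{Identifying the Fisher Information}

Fix $0<\delta\le\min\{\sigma^2/4,1/2\}$ and $t\in\{1-\delta^2,1\}$. Write $h_s=h(t,(\sigma^2+s)\mI)$ and $\mJ_s=\mJ(t,(\sigma^2+s)\mI)$. By \eqref{general} and \eqref{dt},
\begin{equation}
\big|h(t,\mN_*)-\min F(\cdot\,;\mN_*)\big|\le\epsilon M,\qquad\epsilon=\delta^2\ln B+o(1),
\label{close}
\end{equation}
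for all $\mN_*$ in the range of \eqref{general}. The function $s\mapsto h_s$ has the nonincreasing derivative $\frac12\tr\mJ_s$. Hence
\begin{equation}
\Omega:=\tr(\mJ_{-\delta}-\mJ_\delta)\le\frac2\delta\big(h_{-\delta}-h_{-2\delta}+h_\delta-h_{2\delta}\big)\le\frac2\delta\big(2h_0-h_{-2\delta}-h_{2\delta}\big).
\end{equation}
By \eqref{close} and \eqref{regular}, $\limsup_M\Omega/M$ tends to zero with $\delta$.

If two symmetric matrices lie between $\mJ_\delta$ and $\mJ_{-\delta}$, their difference lies between $\pm(\mJ_{-\delta}-\mJ_\delta)$, so its trace norm is at most $\Omega$. Choose a symmetric $\mX$ with $\|\mX\|\le1$ and $\tr\mX(\mJ_0-\mH_M)=\|\mJ_0-\mH_M\|_1$. By \eqref{debruijn} and monotonicity,
\[
h(t,\sigma^2\mI+\delta\mX)-h_0=\frac12\int_0^\delta\tr\mX\mJ(t,\sigma^2\mI+s\mX)\dd s\ge\frac\delta2\big(\tr\mX\mJ_0-\Omega\big).
\]
By \eqref{close} and the choice of $\mH_M$, the left-hand side is at most
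\[
F(\mH_M;\sigma^2\mI+\delta\mX)-F(\mH_M;\sigma^2\mI)+2\epsilon M+o(M)=\frac\delta2\tr\mX\mH_M+2\epsilon M+o(M).
\]
Consequently,
\begin{equation}
\sup_{|s|\le\delta}\|\mJ_s-\mH_M\|_1\le2\Omega+\frac{4\epsilon M}\delta+o(M).
\end{equation}
For symmetric $\mZ$, (A1) implies $\sum_m\E\|\mC_m\T\mZ\mC_m\|\fro\le\Gamma\|\mZ\|_1$. It also implies $\sum_m\E\|\mC_m\|\fro^2\le\Gamma^2M$. The function $\bar g$ is bounded and uniformly continuous on bounded sets. Markov's inequality therefore gives, for both choices of $t$,
\begin{equation}
\lim_{\delta\downarrow0}\limsup_{M\to\infty}\sup_{|s|\le\delta}\frac1M\sum_{m=1}^M\E\,\big|\bar g(\mC_m\T\mJ_s\mC_m)-\bar g(\mC_m\T\mH_M\mC_m)\big|=0 .
\label{replace}
\end{equation}

\subsection{A Better and a Worse Channel}

For fixed $\delta$, Proposition~\ref{prop} provides $s_-\in[-\delta,0]$ and $s_+\in[0,\delta]$, depending on $M$, such that
\[
D_-:=D_g\big(1-\delta^2,(\sigma^2+s_-)\mI\big)\to0,\qquad D_+:=D_g\big(1,(\sigma^2+s_+)\mI\big)\to0 .
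\]
We compare the channel of user $m$ with two others. In the better channel, each other user is present with probability $1-\delta^2$, and the noise variance is $\sigma^2+s_-$. In the worse channel, all other users are present, an additional interferer uses the codebook $\mC_m'$, and the noise variance is $\sigma^2+s_+$. Let $G_m^-$ and $G_m^+$ be the expectations of $g$ at the posterior of $\vx_m$ in these channels, given all codebooks and the set of users present.

Each of the three channels turns into the next worse one if the receiver adds independent signals and noise. Since $g$ is concave, Jensen's inequality gives
\begin{equation}
G_m^-\le\E[g(\vpi_m)|\cC]\le G_m^+ .
\label{sandwich}
\end{equation}
In the worse channel, user $m$ is a probe of \eqref{thinned} with $t=1$, after $\mC_m$ and $\mC_m'$ are exchanged. In the better channel, it is a probe with $t=1-\delta^2$, conditioned on $b_m=0$. With the respective values of $t$,
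\[
\frac1M\sum_m\E\big|G_m^+-\bar g(\mC_m\T\mJ_{s_+}\mC_m)\big|=D_+,\qquad
\frac1M\sum_m\E\big|G_m^--\bar g(\mC_m\T\mJ_{s_-}\mC_m)\big|\le\frac{D_-}{\delta^2}.
\]
Let $M\to\infty$ and then $\delta\downarrow0$. Together with \eqref{replace} and \eqref{sandwich}, this proves \eqref{law}. \hfill$\square$

\section{Gaussian Limit of the Probe Channel}
\label{appprobe}

This appendix proves Proposition~\ref{prop}. Let $\mN$ be admissible and write $\mJ=\mJ(t,\mN)$. We first show that a probe sees a Gaussian channel if the observed Fisher information concentrates along its codewords.

\begin{lemma}
\label{lemlan}
For $\epsilon,\Lambda>0$, there is a $c>0$, depending only on $\epsilon,\Lambda,a,B$, and $g$, with the following property. For every realization of $\cA$ and every deterministic $\mC$ with $\|\mC\|\fro^2\le\Lambda$,
\[
\Delta:=\E\big[\|\mC\T(\hat\mJ-\mJ)\mC\|\fro\,\big|\,\cA\big]\le c
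\quad\Longrightarrow\quad
\big|G(\cA,\mC)-\bar g(\mC\T\mJ\mC)\big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
All expectations are conditioned on $\cA$. The matrices $\mS=\mC\T\mJ\mC$ lie in a compact set. It therefore suffices to consider a sequence of instances, of any dimensions $n$, with $\Delta\to0$ and $\mS\to\mS_\infty$, and to show that $G\to\bar g(\mS_\infty)$.

Put $\vw=\mC\T\vrho$. For $\vlam\in\setR^B$, let $\psi(s)=\E\,e^{\mathrm is\vlam\T\vw}$. Since $\vrho p=-\nabla p$ and $\nabla\vrho=\hat\mJ$, integration by parts gives
\[
\psi'(s)=-s\,\E\big[\vlam\T\mC\T\hat\mJ\mC\vlam\;e^{\mathrm is\vlam\T\vw}\big].
\]
Thus $|\psi'(s)+s\vlam\T\mS\vlam\,\psi(s)|\le s\|\vlam\|^2\Delta$ for $s\ge0$, which implies $|\psi(1)-e^{-\vlam\T\mS\vlam/2}|\le\|\vlam\|^2\Delta/2$. So $\vw$ converges in law to $\mathcal N(\mathbf 0,\mS_\infty)$.

Suppose that the probe sends message $j$. Put $\vb=\ve_j-\ve_k$ and $\vd=\mC\vb$. By Taylor's formula, the log-likelihood ratio of message $k$ to message $j$ is
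\begin{equation}
\ln\frac{p(\vy+\vd)}{p(\vy)}=-\vb\T\vw-\tfrac12\vb\T\mS\vb-\int_0^1(1-s)\,q(\vy+s\vd)\dd s,
\label{llr}
\end{equation}
where $q(\vy)=\vd\T(\hat\mJ(\vy)-\mJ)\vd$. We have $\E|q(\vy)|\le2\Delta$. By \eqref{score},
\[
|q(\vy)|\le\vd\T\mN^{-1}\vd+\E[(\vd\T\vu)^2|\vy],
\]
and $\vd\T\vu$ is Gaussian with variance $\vd\T\mN^{-1}\vd\le2\Lambda/a$. So $\E|q(\vy)|^3$ is bounded, and $\E q^2\le(\E|q|\,\E|q|^3)^{1/2}\to0$. Shifting the Gaussian noise by $s\vd$ and using the Cauchy--Schwarz inequality gives, for $0\le s\le1$,
\[
\E|q(\vy+s\vd)|=\E\Big[|q(\vy)|\,e^{s\vd\T\vu-s^2\vd\T\mN^{-1}\vd/2}\Big]\le e^{\Lambda/a}\big(\E q(\vy)^2\big)^{1/2}\to0 .
\]
The integral in \eqref{llr} thus vanishes in mean. The remaining terms converge in law, jointly in $k$, to the log-likelihood ratios of the single-user channel with matrix $\mS_\infty$. The value $g(\vpi)$ is a bounded continuous function of these ratios. Averaging over $j$ finishes the proof.
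\end{proof}

The concentration required in Lemma~\ref{lemlan} holds when $\mJ$ is insensitive to a small change of the noise. For $0<\delta\le a/2$, define
\begin{equation}
\theta_\delta(t,\mN)=\frac1M\tr\big[\mJ(t,\mN-\delta\mI)-\mJ(t,\mN+\delta\mI)\big]+\frac{\Gamma\delta}{a^2}.
\label{theta}
\end{equation}
Note that $\theta_\delta\le3\Gamma/a$. Let $\mA_m$ equal $\mC_m'$ if $\|\mC_m'\|\fro^2\le\Lambda$, and zero otherwise. From here on, $C$ denotes constants that depend only on $a$ and $\Gamma$.

\begin{lemma}
\label{lemconc}
For fixed $\delta$ and $\Lambda$, uniformly in $t$ and in admissible $\mN$,
\[
\frac1M\sum_{m=1}^M\E\,\|\mA_m\T(\hat\mJ-\mJ)\mA_m\|\fro\le C\sqrt{\theta_\delta(t,\mN)}+o(1).
\]
\end{lemma}

The proof is in Appendix~\ref{appconc}.

\begin{proof}[Proof of Proposition~\ref{prop}]
The expected fraction of users with $\|\mC_m'\|\fro^2>\Lambda$ is at most $\Gamma^2/\Lambda$. Lemmas~\ref{lemlan} and~\ref{lemconc} and Markov's inequality give
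\begin{equation}
D_g(t,\mN)\le\epsilon+2\|g\|_\infty\bigg(\frac{\Gamma^2}\Lambda+\frac{C\sqrt{\theta_\delta(t,\mN)}+o(1)}c\bigg).
\label{Dbound}
\end{equation}
For an expanding family, put $j(\tau)=\tr\mJ(t,\mN_\tau)/M\in[0,\Gamma/a]$. By \eqref{expanding} and monotonicity of $\mJ$,
\[
\theta_\delta(t,\mN_\tau)\le j(\tau-\delta)-j(\tau+\delta)+\Gamma\delta/a^2\qquad\text{for }\delta\le\tau\le\tau_0-\delta .
\]
The integral of the right-hand side over this interval is at most $2\delta\Gamma/a+\tau_0\Gamma\delta/a^2$. On the rest of $[0,\tau_0]$, use $D_g\le2\|g\|_\infty$. Integrate \eqref{Dbound}, applying the Cauchy--Schwarz inequality to the square root. Now let $M\to\infty$, then $\delta\downarrow0$, and finally $\epsilon\downarrow0$ and $\Lambda\to\infty$. None of the bounds depends on $t$ or on the family.
\end{proof}

\section{Concentration of the Fisher Information}
\label{appconc}

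Fix $\delta$ and write $\theta=\theta_\delta(t,\mN)$. All $o(\cdot)$ terms below are uniform in $t$ and $\mN$. Let $\vz'$ and $\vz''$ be standard Gaussian vectors that are independent of everything else.

\subsection{Three Estimation Errors}

Let $\mu_-\le\mu_0\le\mu_+$ be the MMSEs of $\vu$ given
\[
(\cO,\sqrt\delta\,\vu+\vz''),\qquad\cO,\qquad(\cA,\vy+\sqrt\delta\,\vz'),
\]
respectively. We claim that
\begin{equation}
\mu_+\le n/a,\qquad\mu_+-\mu_-\le\theta M.
\label{mmsegap}
\end{equation}
The score of $\vy+\sqrt\delta\vz'$ is the conditional expectation of $\vu$. Hence $\mu_+=\tr\mN^{-1}-\tr\mJ(t,\mN+\delta\mI)$.

To compute $\mu_-$, subtract from $\vy$ the conditional mean of $\vzeta$ given $\sqrt\delta\vu+\vz''$. The remaining noise is independent of that vector and has covariance $\mN'=\mN^2(\mN+\delta\mI)^{-1}\succeq\mN-\delta\mI$. With the symmetric matrix $\mT=\mN^{-1}\mN'\preceq\mI$,
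\[
\mu_-=\tr\mT\big(\mN'^{-1}-\mJ(t,\mN')\big)\mT\ge\tr(\mN+\delta\mI)^{-1}-\tr\mJ(t,\mN-\delta\mI).
\]
Since $\tr\mN^{-1}-\tr(\mN+\delta\mI)^{-1}\le\delta n/a^2$, claim \eqref{mmsegap} follows.

\subsection{Subexponentially Many Tests}

\begin{lemma}
\label{lemlabel}
Let $\mX_l$, $l\in\mathcal L$, be deterministic symmetric matrices with $\|\mX_l\|\le\Gamma$, where $\ln|\mathcal L|=o(M)$. Then
\[
\E\max_{l\in\mathcal L}\tr\mX_l(\hat\mJ-\mJ)\le C\sqrt\theta\,M+o(M).
\]
\end{lemma}

\begin{proof}
Let $L$ be a maximizing index, chosen as a function of $\cO$. We construct a nearby copy of the channel that is independent of $L$, and show that it has nearly the same estimation error.

\emph{Step 1: Coupling.} List the independent variables in the order
\[
\xi=\big((b_1,\mC_1),\dots,(b_M,\mC_M),\ \vx_1,\dots,\vx_M,\ z_1,\dots,z_n\big).
\]
For each $i$, couple the conditional law of $\xi_i$ given $(L,\xi_{<i})$ with the unconditional law of $\xi_i$. Use the maximal coupling for $i\le2M$ and the quantile coupling for $i>2M$. Given $(L,\xi_{\le i})$, draw $\tilde\xi_i$ according to this coupling, with fresh randomness. Given $(L,\xi_{<i},\tilde\xi_{<i})$, the variable $\tilde\xi_i$ then has the unconditional law of $\xi_i$. Thus $\tilde\xi$ has the law of $\xi$ and is independent of $L$. A tilde will mark quantities computed from $\tilde\xi$. Because of the chosen order, $\tilde\cA$ is generated from $(L,\cA)$ and fresh randomness alone.

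The expected relative entropy of the conditional law with respect to the unconditional law at step $i$ is $I_i=I(\xi_i;L|\xi_{<i})$, and $\sum_iI_i\le\ln|\mathcal L|$. For $i\le2M$, Pinsker's inequality gives $\Pr(\xi_i\ne\tilde\xi_i)\le\sqrt{I_i/2}$. Talagrand's inequality \cite{talagrand} states that the squared quadratic Wasserstein distance of a law from the standard Gaussian is at most twice its relative entropy. So $\E(\xi_i-\tilde\xi_i)^2\le2I_i$ for $i>2M$. Let $\mathcal U$ be the set of users whose triple $(b_m,\mC_m,\vx_m)$ differs between the two copies. Then
\begin{equation}
\E|\mathcal U|\le\sqrt{M\ln|\mathcal L|}=o(M),\qquad\E\|\vz-\tilde\vz\|^2\le2\ln|\mathcal L|=o(M).
\label{coupling}
\end{equation}
Since $\mN$ is admissible, $\E\|\vzeta-\tilde\vzeta\|^2$ and $\E\|\vu-\tilde\vu\|^2$ are $o(M)$ as well.

\emph{Step 2: A noisy look at the copy reveals little.} Consider the side information $W=(W_1,W_2,W_3)$ with
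\[
W_1=\tilde\cA,\qquad W_2=\big(\mathcal U,(\vx_m,\tilde\vx_m)_{m\in\mathcal U}\big),\qquad W_3=\tilde\vy+\sqrt\delta\,\vz' .
\]
First, $I(\vu;W_1|\cO)=0$, because $L$ is a function of $\cO$. Second, with $\beta=\E|\mathcal U|/M$ and the binary entropy function $h_2$, the entropy of $W_2$ is at most $M(h_2(\beta)+2\beta\ln B)=o(M)$. Third, $(\cO,W_1,W_2)$ determines both $\vy$ and the difference between the noiseless signals of the two copies. Given these variables, $W_3$ is therefore equivalent to $\tilde\vzeta-\vzeta+\sqrt\delta\vz'$. The output of this Gaussian channel carries at most $\E\|\tilde\vzeta-\vzeta\|^2/(2\delta)$ nats. Altogether,
\[
I(\vu;W|\cO)=o(M).
\]

Let $\vrho^\circ=\E[\vu|\cO,W]$ and $\mu^\circ=\E\|\vu-\vrho^\circ\|^2$. Put $\vu_\gamma=\sqrt\gamma\,\vu+\vz''$. Under any conditioning independent of $\vz''$, the derivative of $I(\vu;\vu_\gamma|\cdot)$ in $\gamma$ is half the MMSE of $\vu$, which is nonincreasing in $\gamma$ \cite{gsv}. Hence
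\[
I(\vu;W|\cO)\ge I(\vu_\delta;W|\cO)=I(\vu;\vu_\delta|\cO)-I(\vu;\vu_\delta|\cO,W)\ge\frac\delta2(\mu_--\mu^\circ).
\]
We conclude that $\mu^\circ\ge\mu_--o(M)$.

\emph{Step 3: The two scores are close.} Let $\tilde\vrho_+=\E[\tilde\vu|W_1,W_3]$. It estimates $\tilde\vu$ with mean-square error $\mu_+$. By Step~1, it estimates $\vu$ with mean-square error at most $\mu_++o(M)$. Both $\vrho$ and $\tilde\vrho_+$ are functions of $(\cO,W)$, so the orthogonality principle gives
\[
\E\|\vrho-\vrho^\circ\|^2=\mu_0-\mu^\circ,\qquad\E\|\tilde\vrho_+-\vrho^\circ\|^2\le\mu_+-\mu^\circ+o(M).
\]
Within the copy, the same principle gives $\E\|\tilde\vrho-\tilde\vrho_+\|^2=\mu_+-\mu_0$. By \eqref{mmsegap} and Step~2, each of these three quantities is at most $\theta M+o(M)$. For the estimation errors $\vd=\vu-\vrho$ and $\tilde\vd=\tilde\vu-\tilde\vrho$, we obtain
\begin{equation}
\big(\E\|\vd-\tilde\vd\|^2\big)^{1/2}\le3\sqrt{\theta M}+o(\sqrt M).
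\label{stable}
\end{equation}

\emph{Step 4: Conclusion.} Since $L$ is a function of $\cO$, we have $\E\,\vd\T\mX_L\vd=\E\tr\mX_L\mV$. Since $\tilde\vd$ is independent of $L$, we have $\E\,\tilde\vd\T\mX_L\tilde\vd=\E\tr(\mX_L\,\E\mV)$. By \eqref{score}, $\hat\mJ-\mJ=\E\mV-\mV$. Therefore
\[
\E\tr\mX_L(\hat\mJ-\mJ)=\E\,(\tilde\vd-\vd)\T\mX_L(\tilde\vd+\vd)\le2\Gamma\sqrt{n/a}\,\big(\E\|\vd-\tilde\vd\|^2\big)^{1/2},
\]
and \eqref{stable} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lemconc}}

\emph{Step 1: Test matrices.} Consider tuples $\phi=(\phi_1,\dots,\phi_M)$, where $\phi_m$ is a function of $\mC_m'$ whose values are symmetric $B\times B$ matrices. Equip them with the Hilbert norm $\|\phi\|^2=\sum_m\E\|\phi_m\|\fro^2$. Define
\[
\cT\phi=\sum_{m=1}^M\E\,\mA_m\phi_m\mA_m\T,\qquad
\cX=\{\cT\phi:\ \|\phi_m\|\fro\le1\text{ everywhere, for all }m\}.
\]
By (A1), $\|\mX\|\le\Gamma$ for all $\mX\in\cX$. For a fixed symmetric $\mZ$, optimizing each $\phi_m$ pointwise gives
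\[
\sup_{\mX\in\cX}\tr\mX\mZ=\sum_{m=1}^M\E\|\mA_m\T\mZ\mA_m\|\fro .
\]
The matrices $\mA_m$ are independent of $\cO$. So we have to bound $\E\sup_{\mX\in\cX}\tr\mX(\hat\mJ-\mJ)$.

\emph{Step 2: A small net.} The operator $\cT\cT^*$ is the restriction of $\sum_m\E\,(\mA_m\mA_m\T)\otimes(\mA_m\mA_m\T)$ to the symmetric matrices. Let $(\mA_k')$ be an independent copy of $(\mA_k)$. For every $\epsilon>0$, the sum of the fourth powers of the singular values of $\cT$ is then at most
\[
\sum_{m,k}\E\|\mA_m\T\mA_k'\|\fro^4
\le\epsilon^2\tr\Big(\sum_m\E\,\mC_m\mC_m\T\Big)^2+\Lambda^4\sum_{m,k}\Pr\big(\|\mC_m\T\mC_k'\|\fro>\epsilon\big)
\le\epsilon^2\Gamma^3M+o(M).
\]
This is the only place where (A2) is used. As $\epsilon$ is arbitrary, the sum is $o(M)$. For fixed $\beta>0$, the number $k_\beta$ of singular values above $\beta$ is therefore $o(M)$.

Project $\cX$ onto the span of the corresponding left singular vectors. Since $\|\phi\|\le\sqrt M$, each element of $\cX$ is within $\beta\sqrt M$ of its projection in Frobenius norm. The projections lie in a ball of radius $\Gamma^{3/2}\sqrt M$. Choose a maximal subset of $\cX$ whose projections are $\beta\sqrt M$-separated. It is a $3\beta\sqrt M$-net of $\cX$. By comparison of volumes, it has at most $(1+2\Gamma^{3/2}/\beta)^{k_\beta}$ elements. Letting $\beta\to0$ slowly enough, we obtain a net of cardinality $e^{o(M)}$ and radius $r_M=o(\sqrt M)$. It does not depend on $t$ or $\mN$.

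\emph{Step 3: The error of the net.} Lemma~\ref{lemlabel} bounds the expected maximum over the net by $C\sqrt\theta M+o(M)$. Recall that $\hat\mJ-\mJ=\E\mV-\mV$. Passing from the net to $\cX$ thus adds at most $2\,\E\sup_{\mZ}|\tr\mZ\mV|$, where $\mZ$ ranges over the symmetric matrices with $\|\mZ\|\le2\Gamma$ and $\|\mZ\|\fro\le r_M$.

Put $\mV_\delta=\mV(\mI+\delta\mV)^{-1}$. Given $\cO$, this is the error covariance of the best affine estimate of $\vu$ from $\sqrt\delta\vu+\vz''$. Hence $\E\tr\mV_\delta\ge\mu_-$, and $\E\tr(\mV-\mV_\delta)\le\theta M$ by \eqref{mmsegap}. Furthermore, $\mV-\mV_\delta\succeq0$ and $\|\mV_\delta\|\fro^2\le\tr\mV/\delta$. Therefore
\[
\E\sup_{\mZ}|\tr\mZ\mV|\le r_M\,\E\|\mV_\delta\|\fro+2\Gamma\,\E\tr(\mV-\mV_\delta)\le r_M\sqrt{\frac n{a\delta}}+2\Gamma\theta M .
\]
The first term is $o(M)$. The second is at most $C\sqrt\theta M$, because $\theta$ is bounded. \hfill$\square$

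\begin{thebibliography}{99}

\bibitem{mueller} R.~R. M\"uller, ``Soft interference cancellation for random coding in massive Gaussian multiple-access,'' \emph{Entropy}, vol.~23, no.~5, p.~539, 2021, arXiv:2005.03364.

\bibitem{polyanskiy} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{zadik} I.~Zadik, Y.~Polyanskiy, and C.~Thrampoulidis, ``Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{hsieh} K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Near-optimal coding for many-user multiple access channels,'' arXiv:2102.04730.

\bibitem{kowshik} S.~S. Kowshik, ``Improved bounds for the many-user MAC,'' arXiv:2201.00866.

\bibitem{tanaka} T.~Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

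\bibitem{guoverdu} D.~Guo and S.~Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{montanaritse} A.~Montanari and D.~Tse, ``Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula),'' in \emph{Proc. IEEE ITW}, 2006.

\bibitem{guowang} D.~Guo and C.-C. Wang, ``Multiuser detection of sparsely spread CDMA,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.

\bibitem{korada} S.~B. Korada and N.~Macris, ``Tight bounds on the capacity of binary input random CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{reevespfister} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524.

\bibitem{bmdk} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' arXiv:1701.05823.

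\bibitem{glm} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.

\bibitem{bmmk} J.~Barbier, N.~Macris, A.~Maillard, and F.~Krzakala, ``The mutual information in random linear estimation beyond i.i.d. matrices,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{li} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.

\bibitem{wagner} S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{girnyk} M.~A. Girnyk, M.~Vehkaper\"a, and L.~K. Rasmussen, ``Large-system analysis of correlated MIMO multiple access channels with arbitrary signaling in the presence of interference,'' arXiv:1305.4755.

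\bibitem{wu} Y.~Wu, C.-K. Wen, C.~Xiao, X.~Gao, and R.~Schober, ``Linear precoding for the MIMO multiple access channel with finite alphabet inputs and statistical CSI,'' arXiv:1410.2963.

\bibitem{adaptive} J.~Barbier and N.~Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, vol.~174, 2019.

\bibitem{lecam} L.~Le~Cam and G.~L. Yang, \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd~ed. Springer, 2000.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

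\bibitem{payaro} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{rpd} G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{palomar} D.~P. Palomar and S.~Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{maleki} A.~Maleki, S.~Sen, et al., ``High-dimensional statistics: Reflections on progress and open problems,'' arXiv:2605.05076.

\end{thebibliography}

\end{document}
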